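\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\defoptproblem}[3]{
\vspace{2.5mm}\noindent
\fbox{\begin{minipage}{0.935\columnwidth}
#1\par\vspace{1.5mm}
\textbf{Input:} #2\par\vspace{1.5mm}
\textbf{Objective:} #3
\end{minipage}}\vspace{2.5mm}}

\newcommand{\SLM}{\textsc{SL-Makespan}}
\newcommand{\SLR}{\textsc{SL-Round}}
\newcommand{\SLP}{\textsc{SL-Period}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Non-Preemptive Training Rounds in Split Learning:\\ Tight Approximation Bounds and Pipelining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In split learning, clients train a neural network together with helpers, and a training round consists of many batches. Ganian, Mc~Inerney, and Tsigkari [INFOCOM 2026] showed that the best approximation factor for the makespan of a single batch lies between $3/2$ and $5$. We determine the best factor for a whole round, in the model where helpers have cardinality constraints, tasks are not preempted, and each client keeps one helper. Unless $\mathrm{P}=\mathrm{NP}$, this factor is exactly $3$, even if the helpers are identical and each client can reach at most two of them. If no client needs more helper time than a $\varphi$ fraction of the optimum, it is exactly $2+\varphi$. We then show that these barriers can be broken when all clients run the same large number $B$ of batches. Two pipelining theorems give the factor $2+2/B$ in general, and $(1+1/B)(1+O(\varphi\log(2/\varphi)))$ under the above bound on helper time, against lower bounds of $2$ and $1+\varphi$. In particular, the best factor for the period of a periodic schedule is exactly $2$.
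\end{abstract}

\section{Introduction}

Split Learning (SL) lets devices with few resources, called \emph{clients}, train a neural network by delegating its middle layers to stronger machines, called \emph{helpers}~\cite{VGSR18}. Every batch of data passes through five tasks. The client runs the first layers forward (T1), the helper continues with the middle layers (T2), and the client runs the last layers forward and backward (T3). The gradients then return through the helper (T4) to the client (T5). In the SplitFed framework~\cite{TCCS22}, clients repeat these steps in parallel on their own batches, and the models are aggregated when the last client finishes. The time between two aggregations is a \emph{round}.

The length of a round depends on which helper serves each client and on the order in which the helpers work. Tirana et al.~\cite{TTIC24} and Ganian et al.~\cite{GMT26} optimize these decisions for one batch per client. For helpers that can each serve a limited number of clients, the latter paper calls the problem \SLM. It gives a non-preemptive $5$-approximation algorithm and a lower bound of $3/2$ inherited from scheduling on unrelated machines, $R~||~C_{\max}$. It closes by asking for the best possible factor, and suggests that the structure of SL may lead to a higher lower bound.

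A round, however, does not behave like a sequence of separate batches. Take one helper and $n$ clients whose T1 lasts $n-1$, whose T2 lasts $1$, and whose other tasks take no time. One batch needs time $2n-1$, but $B$ batches need only $Bn+n-1$, because the helper serves some clients while the others prepare their next batch. Repeating an optimal single-batch schedule thus loses a factor close to $2$. Moreover, clients with different amounts of data run different numbers of batches, so they may visit a helper at very different rates. This paper studies how both effects change the approximability of the problem.

\subsection{Our Contributions}

We consider \SLR, the extension of \SLM\ in which client $j$ runs $B_j$ batches on one helper and tasks are never interrupted (Section~\ref{sec:defs}). An instance is \emph{$\varphi$-light} if no client needs more helper time than $\varphi$ times the optimal makespan. Small values of $\varphi$ describe helpers that are shared by many comparable clients. Table~\ref{tab:results} summarizes the results.

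As our \textbf{first main contribution}, we show that the best polynomial-time approximation factor for \SLR\ is exactly $3$ unless $\mathrm{P}=\mathrm{NP}$. On $\varphi$-light instances, it is exactly $2+\varphi$ for every fixed $\varphi\in(0,1]$ (Theorems~\ref{thm:hard} and~\ref{thm:approx}). The upper bound combines standard rounding with greedy scheduling. It is the sum of three terms: the fractional load of a helper, the work of one extra client, and the time that a client needs on its own. The main point is the lower bound, which shows that no efficient algorithm can guarantee a substantial overlap of these terms. It holds even for identical helpers and clients with at most two neighbors. Since $R~||~C_{\max}$ has a $2$-approximation algorithm, non-preemptive training rounds are strictly harder to approximate than that problem, unless $\mathrm{P}=\mathrm{NP}$.

As our \textbf{second main contribution}, we show how to pipeline the clients when they all run $B$ batches. Consider a helper with $L$ units of work per batch, at most $s$ of which belong to any one client, and suppose that each client could finish a batch on its own in time $\tau$. We construct non-preemptive periodic schedules with period
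\begin{itemize}
\item $\max\{L_1,\tau\}+\max\{L_2,\tau\}$, for any split of the clients into two groups with work $L_1$ and $L_2$ (Theorem~\ref{thm:groups});
\item $\max\{L,\ \tau+O(s\log(2L/s))\}$ (Theorem~\ref{thm:short}).
\end{itemize}
These schedules give a $(2+2/B)$-approximation algorithm whose factor tends to $1$ as $B\to\infty$ and $\varphi\to0$ (Theorem~\ref{thm:equal}). A simplified form of our reduction shows that the constant $2$ is optimal. Hence, for long rounds, unequal batch counts raise the best factor from $2$ to $3$ in general, and from $1$ to $2$ in the limit of light clients. The algorithms can also choose the cut layers, provided that this choice does not affect memory demands.

\begin{table}[t]
\caption{Approximation factors without preemption. Beating a lower bound by any constant is NP-hard.}
\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
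\hline
Setting & Lower & Upper\\
\hline
Arbitrary $B_j$ & $3$ & $3$\\
\quad and $\varphi$-light & $2+\varphi$ & $2+\varphi$\\
\hline
All $B_j=B$ & $2$ & $\min\{3,\,2+2/B\}$\\
\quad and $\varphi$-light & $1+\varphi$ & $(1+\frac1B)(1+O(\varphi\log\frac2\varphi))$\\
\hline
Minimum period & $2$ & $2$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

The closest work is~\cite{GMT26}, whose model and notation we follow. Its model permits preemption, although its algorithms do not use it. Pipelined SL systems are proposed in~\cite{TLC24,LZC26}. We are not aware of earlier approximation bounds for jointly assigning and scheduling a whole round. On one helper, a single batch is already strongly NP-hard to schedule~\cite{YHL04}.

For $R~||~C_{\max}$, Lenstra et al.~\cite{LST90} gave a $2$-approximation algorithm and proved that factors below $3/2$ are NP-hard. The factor $2$ extends to assignment costs~\cite{ST93} and to cardinality constraints~\cite{SS18}. Azar et al.~\cite{APV26} recently ruled out every constant factor below $2$ under the Almost-Exponential Time Hypothesis. Under that hypothesis, their bound carries over to all problems considered here when the helpers are unrelated. Our lower bounds assume only $\mathrm{P}\neq\mathrm{NP}$ and hold for identical helpers with two choices per client. Without capacities and client-side tasks, that case is graph balancing, which has a $1.75$-approximation algorithm~\cite{EKS14}.

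Several of our tools are borrowed. The assignment step is the rounding of Shmoys and Tardos~\cite{ST93}, and the greedy analysis follows Graham~\cite{Gra66}. The fact that jobs working at very different frequencies can hardly overlap was used for job shops by Feige and Scheideler~\cite{FS02} and by Mastrolilli and Svensson~\cite{MS11}. Encoding constraints by jobs that one machine can absorb in any number also appears in~\cite{BJPR19}. Ordering two-task jobs by their time lags goes back to Mitten~\cite{Mit59}. The repeated halving in Theorem~\ref{thm:short} follows the iterated rounding of Beck and Fiala~\cite{BF81} and of Bansal and Kulkarni~\cite{BK15}.

\section{Problem Formulations}\label{sec:defs}

A bipartite graph $G=(\mathcal J,\mathcal I,\mathcal E)$ connects clients $\mathcal J$ to helpers $\mathcal I$, and helper $i$ has an integer capacity $M_i$. An assignment $Y:\mathcal J\to\mathcal I$ is \emph{feasible} if it uses only edges of $G$ and sends at most $M_i$ clients to each helper $i$. We assume that one exists, which can be tested by a flow computation.

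\subsection{The Makespan of a Round}

If client $j$ is assigned to helper $i$, then the tasks T1--T5 of each of its batches last
\[
r_j,\quad p_{ij},\quad \ell_j,\quad p'_{ij},\quad r'_j,
\]
respectively. These times are non-negative integers. The tasks run in this order, and the T1 of a batch follows the T5 of the previous batch. The client performs T1, T3, and T5 as soon as they are available, starting at time $0$. The helper performs the T2s and T4s of its clients one at a time and without interruption. It stores the client's copy of the middle layers, so the assignment is fixed for the round. The \emph{makespan} is the time at which the last T5 ends.

\defoptproblem{\SLR}
{The graph $G$, the capacities $M_i$, the task lengths, and a positive integer $B_j$ for each client $j$.}
{A feasible assignment and a non-preemptive schedule of minimum makespan in which each client $j$ completes $B_j$ batches.}

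Since a schedule lists all tasks, the \emph{batch counts} $B_j$ are given in unary. We denote the optimal makespan by $\OPT$ and assume that it is positive. For each edge $(j,i)$, let
\[
s_{ij}=p_{ij}+p'_{ij},\qquad \tau_{ij}=r_j+s_{ij}+\ell_j+r'_j .
\]
We call $B_js_{ij}$ the \emph{work} and $B_j\tau_{ij}$ the \emph{solo time} of $j$ on $i$. The \emph{load} of a helper is the total work of its clients. Define
\[
\Lambda=\min_{Y\text{ feasible}}\ \max\Big\{\max_i\!\!\sum_{j:Y(j)=i}\!\!B_js_{ij},\ \max_j B_j\tau_{Y(j)j}\Big\}.
\]
Clearly, $\Lambda\le\OPT$.

For $\varphi\in(0,1]$, an instance is \emph{$\varphi$-light} if $B_js_{ij}\le\varphi\cdot\OPT$ for every edge $(j,i)$. Our algorithms do not need to know $\varphi$. The helpers are \emph{identical} if their capacities are equal and $p_{ij}$ and $p'_{ij}$ do not depend on $i$.

A helper works \emph{greedily} if it is never idle while one of its tasks is available. A client then waits only while another client is being served. Therefore,
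\begin{equation}\label{eq:greedy}
\text{completion time}\ \le\ \text{solo time}+\text{load of the helper}.
\end{equation}

\subsection{Periodic Schedules}

A schedule has \emph{period} $P$ if every T2 and T4 starts exactly $P$ time units after the same task of the client's previous batch, and the pattern can be repeated forever.

\defoptproblem{\SLP}
{The graph $G$, the capacities $M_i$, and the task lengths.}
{A feasible assignment and a non-preemptive periodic schedule of minimum period.}

Fix a helper and drop its index. A periodic schedule places one T2 and one T4 of each client on a circle of length $P$, without overlaps. Suppose that a T2 of client $j$ starts at time $\alpha_j$ and the following T4 starts at time $\beta_j$. The client can keep up if and only if
\begin{equation}\label{eq:lags}
\alpha_j+p_j+\ell_j\le\beta_j,\qquad \beta_j+p'_j+r'_j+r_j\le\alpha_j+P .
\end{equation}
These conditions treat the two tasks symmetrically. Declare either of them to be \emph{leading}. Let $h_j=p_j+\ell_j$ if T2 is leading, and $h_j=p'_j+r'_j+r_j$ otherwise, so that $0\le h_j\le\tau_j$. Then~\eqref{eq:lags} says that some repetition of the other task starts after the start of the leading task at an \emph{offset} in
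\begin{equation}\label{eq:window}
[\,h_j,\ h_j+P-\tau_j\,].
\end{equation}
If $P$ is an integer, rounding all start times down preserves~\eqref{eq:lags} and creates no overlaps. We may therefore use fractional start times.

Finally, a schedule with period $P$ lets every client finish $B$ batches by time
\begin{equation}\label{eq:unroll}
(B+1)P .
\end{equation}
Indeed, let client $j$ begin with the repetition for which $0\le\alpha_j-r_j<P$. By~\eqref{eq:lags}, its last T5 ends by time $\alpha_j-r_j+BP$.

\section{\SLR: Hardness and Approximability}\label{sec:round}

We begin with the lower bounds. The following lemma allows us to use unrelated helpers in the reduction. A \emph{null client} is a client whose five tasks all have length zero.

\begin{lemma}\label{lem:identical}
Suppose that $B_j\tau_{ij}\le\OPT$ for every edge of an instance of \SLR. In polynomial time, one can construct an instance with the same optimum, identical helpers, and at most two neighbors per client. Each new client either has the task lengths and batch count of an old client on one of its helpers, or is a null client with the smallest old batch count.
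\end{lemma}

\begin{proof}
Keep the old helpers. Replace each client $j$, say of degree $d$, by a new \emph{selector} helper of capacity $d-1$ and, for each neighbor $i$ of $j$, by:
\begin{itemize}
\item a \emph{relay} helper of capacity $1$;
\item a null client adjacent to the selector and this relay;
\item a copy of $j$ adjacent to this relay and $i$, which has on both of them the task lengths that $j$ had on $i$.
\end{itemize}

Take an optimal old solution $Y$. For $i=Y(j)$, put the copy on $i$ and the null client on the relay. For every other neighbor, put the copy on the relay and the null client on the selector. A copy on a relay is alone and finishes by time $\OPT$. Thus, the optimum does not increase.

Conversely, the selector cannot hold all $d$ null clients. One of them occupies its relay, which forces the corresponding copy onto an old helper. Keeping one such copy of every client gives a solution of the old instance with no larger makespan.

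Lastly, let $M$ be the largest capacity. For each helper of capacity $M'<M$, raise the capacity to $M$ and add $M-M'$ null clients that are adjacent only to this helper.
\end{proof}

A \emph{hitting set} of a hypergraph is a set of vertices that meets every edge, that is, the complement of an independent set. We reduce from the following result of Guruswami and Lee on rainbow-colorable hypergraphs.

\begin{theorem}[\cite{GL18}]\label{thm:GL}
For every fixed integer $q\ge2$ and every fixed $\gamma>0$, it is NP-hard to distinguish the following two cases for a $2q$-uniform hypergraph on $n$ vertices:
\begin{itemize}
\item \textsc{Yes}: the vertices can be partitioned into $q$ hitting sets;
\item \textsc{No}: every hitting set has more than $(1-\gamma)n$ vertices.
\end{itemize}
\end{theorem}

The reduction represents each vertex by a line of helpers and uses three kinds of clients. \emph{Fillers} load every helper with long tasks, and the capacities ensure that they can be cleared from only a few lines. \emph{Heavy clients} add further long tasks to a hitting set of lines. \emph{Probes} need very little helper time but need it very often, and they must occupy every helper on a hitting set of lines. In the \textsc{Yes} case, the three kinds can be kept apart. In the \textsc{No} case, they meet at some helper, where their times add up.

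\begin{theorem}\label{thm:hard}
Fix $\varphi\in(0,1]$, $\varepsilon\in(0,\varphi)$, and an integer $B\ge1$. On $\varphi$-light instances with identical helpers and at most two neighbors per client, it is NP-hard to approximate \SLR
\begin{enumerate}
\item within $2+\varphi-\varepsilon$, even if only T1s and T2s have positive length and there are only two batch counts, the smaller of which is $B$;
\item within $1+\varphi-\varepsilon$, even if only T2s have positive length and all batch counts equal $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose an integer $Q>7/\varepsilon$. Let $\delta=1/Q$ and $\varphi_0=\lfloor\varphi Q\rfloor/Q$, so that $\delta\le\varphi_0\le\varphi\le\varphi_0+\delta$. Take a hypergraph from Theorem~\ref{thm:GL} with $q=16Q$ and $\gamma=1/4$. Let $V$ be its set of $n$ vertices and $e_1,\dots,e_m$ its edges. Set
\begin{gather*}
F=m^{2q+1}+1,\qquad K=2QmF,\\
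\rho=QF,\qquad \sigma=Q\rho,\qquad T=BK\sigma .
\end{gather*}
All these numbers are polynomially bounded, since $q$ is a constant.

\emph{Construction.} For each $v\in V$, create a \emph{line} of helpers $(v,1),\dots,(v,m)$, each of capacity $K+F$. Create one \emph{sink} helper of capacity $\lfloor 2n/q\rfloor K$. The \emph{successor} of $(v,t)$ is $(v,t+1)$ if $t<m$, and the sink if $t=m$. The clients are as follows, where every task that is not mentioned has length zero.
\begin{itemize}
\item Each helper $(v,t)$ is the \emph{home} of $K$ fillers. A filler has $B$ batches and is adjacent to its home and to the successor of its home. Its T2 lasts $\sigma$ at home and $0$ at the successor.
\item For each edge $e_t$, there is one heavy client, adjacent to the helpers $(v,t)$ with $v\in e_t$. It has $B$ batches, and its T2 lasts $\varphi_0K\sigma$, which is an integer.
\item For each edge $e$ and each map $g:e\to\{1,\dots,m\}$, there is one probe, adjacent to the helpers $(v,g(v))$ with $v\in e$. It has $T/\rho=BKQ$ batches. Its T1 lasts $\rho-1$ and its T2 lasts $1$.
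\end{itemize}
To ensure that $\OPT\ge T$, add one more helper of capacity $K$ with $K$ private clients, each with $B$ batches and a T2 of length $\sigma$.

There are at most $F-1$ probes, and each helper is adjacent to at most one heavy client. Hence, every assignment along edges that leaves the fillers at home is feasible. A filler has work at most $T/K$, a heavy client has work $\varphi_0T$, and a probe has work $\delta T/F$. All of these are at most $\varphi T$, so the instance is $\varphi$-light. All solo times are at most $T$, so Lemma~\ref{lem:identical} applies. It preserves the optimum, lightness, and the restrictions on tasks and batch counts. It therefore suffices to analyze the instance just described.

\emph{The \textsc{Yes} case.} The two smallest parts $A$ and $A'$ of the partition are disjoint hitting sets with at most $\lfloor 2n/q\rfloor$ vertices in total. On the lines of $A\cup A'$, send every filler to the successor of its home. Leave all other fillers at home. Assign each heavy client to a line of $A$, and each probe to a line of $A'$. Every helper on a line receives at most $K$ fillers and at most $F$ other clients, and the sink receives $K|A\cup A'|$ fillers. Thus, the assignment is feasible.

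Let all helpers work greedily. A helper outside the lines of $A'$ has load at most $T$, and its clients have no client-side time, so they finish by time $T$. A helper on a line of $A'$ has load at most $F\cdot\delta T/F=\delta T$. By~\eqref{eq:greedy},
\[
\OPT\le(1+\delta)T .
\]

\emph{The \textsc{No} case.} Fix any feasible assignment and schedule. Let $y(v,t)$ be the number of fillers with home $(v,t)$ that are assigned to its successor. For $t\ge2$, the capacity of $(v,t)$ gives $K-y(v,t)+y(v,t-1)\le K+F$, that is,
\[
y(v,t)\ge y(v,t-1)-F .
\]
Call $v$ \emph{open} if $y(v,t)\ge\delta K$ for some $t$. For an open vertex, $y(v,m)\ge\delta K-mF=\delta K/2$. The sink holds at most $2nK/q$ clients, so at most $4n/(\delta q)=n/4$ vertices are open.

Let $U$ be the set of vertices whose line holds a heavy client. This is a hitting set. Let $Z$ be the set of vertices $v$ such that \emph{every} helper on the line of $v$ holds a probe. We claim that $Z$ is also a hitting set. Suppose that an edge $e$ misses $Z$. For each $v\in e$, choose $g(v)$ such that $(v,g(v))$ holds no probe. Then the probe of $(e,g)$ is assigned to none of its neighbors, a contradiction.

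Both $U$ and $Z$ have more than $3n/4$ vertices, so $|U\cap Z|>n/2$. Hence, some vertex of $U\cap Z$ is not open. One helper on its line holds a heavy client, a probe, and more than $(1-\delta)K$ fillers that are at home there. Call the T2s of this heavy client and these fillers \emph{long}. There are at most $B(K+1)\le2BK$ long tasks, and their total length is at least
\begin{equation}\label{eq:long}
(\varphi_0+1-\delta)T\ge(1+\varphi-2\delta)T .
\end{equation}

The tasks of the probe take time $T$ in total. A long task occupies one uninterrupted interval, during which no T2 of the probe runs. Between any two T1s of the probe lies a T2 of positive length, so this interval overlaps at most one T1 of the probe. Each long task thus runs in parallel with the probe for at most $\rho$ time units. Since $BK\rho=\delta T$, the makespan is at least
\[
T+(1+\varphi-2\delta)T-2BK\rho=(2+\varphi-4\delta)T .
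\]
The ratio between the two cases is at least
\[
\frac{2+\varphi-4\delta}{1+\delta}\ge2+\varphi-7\delta>2+\varphi-\varepsilon,
\]
which proves the first statement.

For the second statement, omit the probes. In the \textsc{Yes} case, $\OPT=T$. In the \textsc{No} case, some vertex of $U$ is not open, so~\eqref{eq:long} gives $\OPT\ge(1+\varphi-2\delta)T>(1+\varphi-\varepsilon)T$.
\end{proof}

We now turn to the matching algorithm. It uses the rounding of~\cite{ST93}, whose proof we recall in the form needed here.

\begin{lemma}\label{lem:assign}
In polynomial time, one can compute an integer $T\le\Lambda$ and a feasible assignment such that:
\begin{enumerate}
\item every client has solo time at most $T$;
\item on every helper that has clients, removing a client of largest work leaves a load of at most $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $T$, take a variable $x_{ij}\ge0$ for each edge with $B_j\tau_{ij}\le T$. For all clients $j$ and helpers $i$, require
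\[
\sum_i x_{ij}=1,\qquad\sum_j x_{ij}\le M_i,\qquad\sum_j B_js_{ij}x_{ij}\le T .
\]
This linear program is feasible for $T=\Lambda$. Find the least feasible $T$, and a solution $x$, by binary search.

Give helper $i$ a row of $\lceil\sum_jx_{ij}\rceil\le M_i$ slots of volume $1$. Pour the amounts $x_{ij}$ into these slots in non-increasing order of work, filling each slot before starting the next. This yields a fractional matching of clients to slots that covers every client. By the integrality of the bipartite matching polytope, its support contains a matching that covers every client. This matching defines a feasible assignment with the first property.

The work of a client matched to slot $k+1$ is at most the weighted average of the work in the full slot $k$. Summing over $k$, the clients outside the first slot have total work at most $\sum_jB_js_{ij}x_{ij}\le T$. This implies the second property.
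\end{proof}

\begin{theorem}\label{thm:approx}
\SLR\ has a polynomial-time $3$-approximation algorithm. On $\varphi$-light instances, its factor is at most $2+\varphi$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:assign} and let all helpers work greedily. Let $w$ be the largest work of a client on its assigned helper. By~\eqref{eq:greedy}, the makespan is at most $T+(T+w)$. We always have $w\le T\le\OPT$, and we have $w\le\varphi\cdot\OPT$ on $\varphi$-light instances.
\end{proof}

By Theorem~\ref{thm:hard}, both factors are optimal unless $\mathrm{P}=\mathrm{NP}$. The absence of preemption is essential for this conclusion. If the client of largest work on each helper could be interrupted whenever another client is ready, then no client would wait for more than $T$ time units in total.

\emph{Cut layers.} Suppose that each client must pick one pair of cut layers for the round from a given list. Each pair has its own five task lengths, and the client counts as one unit of capacity whichever pair it picks. For each $T$ and each edge in the proof of Lemma~\ref{lem:assign}, keep a pair of least work among those with solo time at most $T$. The lemma then holds with $\Lambda$ minimized over the cut layers as well. Consequently, all our approximation guarantees extend to this joint problem, with lightness required of every listed pair.

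\section{Equal Batch Counts: Pipelining}\label{sec:pipe}

The probes in Theorem~\ref{thm:hard} run far more batches than the other clients. We now show that equal batch counts allow the clients' own tasks to be hidden behind the work of the helper. The first two theorems concern one helper with a fixed set of clients. We drop the index of the helper and write
\[
L=\sum_js_j,\qquad s=\max_js_j,\qquad\tau=\max_j\tau_j .
\]
No period can be smaller than $\max\{L,\tau\}$.

The first construction packs a group of clients into one arc of the circle and leaves a single pause, in which a second group can run.

\begin{theorem}\label{thm:groups}
Partition the clients of a helper into two groups whose values $s_j$ sum to $L_1$ and $L_2$. For every integer
\[
P\ge\max\{L_1,\tau\}+\max\{L_2,\tau\},
\]
a non-preemptive schedule with period $P$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
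Write $P=\lambda_1+\lambda_2$ with $\lambda_k\ge\max\{L_k,\tau\}$ for $k=1,2$. We schedule the first group with period $P$ so that an arc of length $\lambda_2$ remains free. By symmetry, the second group can be scheduled so that an arc of length $\lambda_1$ remains free. Rotating the second schedule into the free arc of the first then proves the theorem.

For each client $j$ of the first group, let the longer of its two helper tasks be leading. Denote its length by $a_j$ and the length of the other task by $b_j\le a_j$. Number these clients so that $h_1\le\dots\le h_n$. Form a sequence of total length $\lambda_1$ that consists of
\begin{itemize}
\item the leading tasks of clients $1,\dots,n$, followed by
\item $\lambda_1-L_1$ units of idle time, followed by
\item the other tasks of clients $1,\dots,n$.
\end{itemize}
In this sequence, the offset of client $j$ is
\[
o_j=\sum_{k\ge j}a_k+(\lambda_1-L_1)+\sum_{k<j}b_k\ \in[0,\lambda_1].
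\]
Since $o_{j+1}-o_j=b_j-a_j\le0$, the offsets are non-increasing, while the $h_j$ are non-decreasing. Thus, there is an index $m\in\{0,\dots,n\}$ such that $o_j\ge h_j$ exactly when $j\le m$.

Insert a pause of length $\lambda_2$ into the last part of the sequence, after its first $m$ tasks. The sequence now has length $P$, and we wrap it around the circle. It remains to verify~\eqref{eq:window}. A client $j\le m$ keeps its offset, and
\[
h_j\le o_j\le\lambda_1\le P-\tau\le h_j+P-\tau_j .
\]
A client $j>m$ has the new offset $o_j+\lambda_2$, and
\[
h_j\le\tau\le o_j+\lambda_2<h_j+P-\lambda_1\le h_j+P-\tau_j .
\]
Hence, the schedule is valid, and the pause is the required free arc.
\end{proof}

For example, suppose that $L\ge3\tau>0$. Add clients to the first group until $L_1\ge\tau$. Then $L_1<2\tau$, and so $L_2\ge\tau$. The theorem gives the optimal period $L$, in which the helper is never idle.

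When $L$ is close to $\tau$, Theorem~\ref{thm:groups} gives a period of about $2\tau$. The second construction does much better if the helper tasks are short. It fixes the offset of each client near the middle of~\eqref{eq:window}, and rotates the clients so that the work is spread evenly around the circle.

\begin{theorem}\label{thm:short}
Suppose that $s>0$, and let $R=\lfloor\log_2(4L/s)\rfloor$. For every integer
\[
P\ge\max\{L,\ \tau+36Rs\},
\]
a non-preemptive schedule with period $P$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let T2 be leading for every client, and let $D=P-\tau\ge36Rs$. Let $N=\lceil L/s\rceil$, which is at most the number of clients and at most $2L/s$. Divide $[0,P)$ into $N$ half-open \emph{cells} of equal length.

For each client $j$ and each $u\in\{0,\dots,N-1\}$, introduce a variable $x_{ju}\ge0$, and require $\sum_ux_{ju}=1$. The variable $x_{ju}$ owns two \emph{points}: one of length $p_j$ at position $uP/N$, and one of length $p'_j$ at position
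\[
(uP/N+h_j+D/2)\bmod P .
\]
The \emph{weight} of a point is its length times the value of its variable. Order all points by position, breaking ties in a fixed way. Let $W(\pi)$ be the total weight of the points before a point $\pi$. We will find an integral $x$ such that every point $\pi$, with position $z$, satisfies
\begin{equation}\label{eq:disc}
|W(\pi)-zL/P|\le9Rs .
\end{equation}

We repeatedly use the following observation. Suppose that, besides the client equations, we impose $g$ further linear equations and move to a vertex of the resulting polytope. Let $f$ be the number of fractional variables at this vertex. Their columns are linearly independent. They belong to at most $f/2$ clients, since a client with one fractional variable has at least two. Therefore, $f\le f/2+g$, that is, $f\le2g$.

Start with $x_{ju}=1/N$. As $u$ varies, each task of a client visits every cell exactly once, so every cell has weight $L/N$. Keep these $N$ weights fixed and move to a vertex. At most $2N$ variables are now fractional. If $\pi$ lies in the cell with index $v\in\{0,\dots,N-1\}$, then both $W(\pi)$ and $zL/P$ lie in $[vL/N,(v+1)L/N]$. Hence, they differ by at most $L/N\le s$.

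Next, proceed in stages. Suppose that $f>0$ variables are fractional, and freeze all others. In the order of the points, split the $2f$ points of the fractional variables into $\lfloor f/4\rfloor$ consecutive groups of eight, followed by fewer than eight remaining points. Keep the weight of each group fixed and move to a vertex. At most $f/2$ variables remain fractional. The groups that lie entirely before $\pi$ keep their weight, and at most eight other points before $\pi$ change their weight, each by at most $s$. Thus, a stage changes $W(\pi)$ by at most $8s$.

After at most $\lfloor\log_2(2N)\rfloor\le R$ stages, fewer than two variables are fractional, and so none is. The total error is at most $s+8Rs\le9Rs$, which proves~\eqref{eq:disc}.

The integral solution selects one point for each T2 and each T4. Start the task of a selected point $\pi$ with position $z$ at time
\[
(1-L/P)\,z+W(\pi).
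\]
Since $P\ge L$, these tasks do not overlap and all lie in $[0,P]$. By~\eqref{eq:disc}, each of them starts within $9Rs$ of its position. Client $j$ therefore has an offset within $18Rs\le D/2$ of $h_j+D/2$. This offset lies in $[h_j,h_j+D]$, which is contained in~\eqref{eq:window}.
\end{proof}

Algorithm~\ref{alg:pipe} combines the two constructions with the assignment of Lemma~\ref{lem:assign}. The one extra client that the rounding may place on a helper becomes the second group in Theorem~\ref{thm:groups}. Its work thereby provides the pause for all other clients of that helper.

\begin{algorithm}[t]
\caption{Pipelined rounds for equal batch counts}\label{alg:pipe}
Apply Lemma~\ref{lem:assign} with all batch counts replaced by $1$, obtaining $T$ and an assignment\;
\ForEach{helper with at least one client}{
Put one client with largest $s_j$ in the second group and all others in the first\;
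Apply Theorem~\ref{thm:groups} with $P=2T$\;
\eIf{$s>0$}{
Apply Theorem~\ref{thm:short} with $P=T+36s\lfloor\log_2(8T/s)\rfloor$\;
}{
Take a schedule with $P=T$ and offsets $h_j$\;
}
Run $B$ batches according to the schedule with the smaller period\;
}
\end{algorithm}

\begin{theorem}\label{thm:equal}
If all batch counts equal $B$, then Algorithm~\ref{alg:pipe} is a polynomial-time $(2+2/B)$-approximation algorithm for \SLR. If the instance is also $\varphi$-light, then its factor is at most
\[
\Big(1+\frac1B\Big)\Big(1+36\,\varphi\log_2\frac8\varphi\Big).
\]
\end{theorem}

\begin{proof}
Let $A=\OPT/B$. Replacing all batch counts by $1$ divides $\Lambda$ by $B$, so $T\le A$. On each helper, Lemma~\ref{lem:assign} gives $L_1\le T$ and $L_2=s\le\tau\le T$. Hence, Theorem~\ref{thm:groups} applies with $P=2T$. By~\eqref{eq:unroll}, the makespan is at most $2(B+1)T\le(2+2/B)\OPT$.

Now suppose that the instance is $\varphi$-light, so that $s\le\varphi A$. If $s=0$, then no tasks can overlap and the period $T$ is valid. Otherwise, $L\le T+s\le2T$, so the second period in the algorithm meets the condition of Theorem~\ref{thm:short}. The function $x\log_2(8A/x)$ is increasing on $(0,A]$. This period is thus at most
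\[
A+36s\log_2(8A/s)\le\big(1+36\varphi\log_2(8/\varphi)\big)A,
\]
and the claim follows from~\eqref{eq:unroll}.
\end{proof}

For \SLP, there is no loss from starting and ending the round, and the bounds meet.

\begin{corollary}\label{cor:period}
\SLP\ has a polynomial-time $2$-approximation algorithm. Approximating it within any constant smaller than $2$ is NP-hard, even for identical helpers and at most two neighbors per client.
\end{corollary}

\begin{proof}
Every period is at least the value of $\Lambda$ for one batch, and hence at least the number $T$ in Algorithm~\ref{alg:pipe}. Theorem~\ref{thm:groups} gives the period $2T$ on all helpers. For the lower bound, apply the second part of Theorem~\ref{thm:hard} with $B=\varphi=1$. Only T2s have positive length in those instances, so the optimal period and the optimal makespan both equal the smallest possible maximum load.
\end{proof}

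\section{Conclusion and Future Work}

We determined the approximability of non-preemptive training rounds in SL under cardinality constraints. Unless $\mathrm{P}=\mathrm{NP}$, the best factor is $3$ in general and $2+\varphi$ on $\varphi$-light instances. When all clients run the same number of batches, pipelining brings the factor down to $2$ in the limit of long rounds, and to $1$ if, in addition, $\varphi$ tends to zero. This gives a scheduling argument for prescribing a common number of local steps per round.

Two gaps remain for equal batch counts. First, for a fixed $B$, our bounds place the best factor between $2$ and $\min\{3,2+2/B\}$. In particular, they do not determine it for a single non-preemptive batch. Second, the bounds for light clients differ by a logarithmic factor in the term that depends on $\varphi$. This gap would close for long rounds if every helper admitted an efficiently computable schedule with period $\max\{L,\tau+s\}$. We do not know whether such a schedule always exists.

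\end{document}
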